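# HOW MUCH TO RELEASE ON UNSEEN QUERIES: MINIMAX RECOVERY BOUNDS FOR EXCHANGEABLE CROSSED DESIGNS WITH MISSING LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An open-vocabulary detector is used on images, categories, and prompts that its calibration set never contained. That set reuses a limited vocabulary in an irregular pattern, and some of its objects are unlabeled. We bound how much any rule can release in this situation at false discovery rate $\alpha$. The data form an infinite separately exchangeable array with $d$ factors. Any fixed finite set of cells may be annotated, and the test cell is new in every factor. Missing labels may be arbitrarily dependent.

When recorded error has mean at most $\beta$ in each annotated cell, the minimax probability of releasing every correct detection is governed by $g(\beta/(\alpha\gamma))$. Here $g(x)=1-x/4$ for $x\le2$ and $g(x)=1/x$ otherwise, and the *visibility* $\gamma$ is the value of a finite game on the design. For $1\le K\le1/\alpha$, visibility at scales $K/\alpha$ and $1/(K\alpha)$ gives lower and upper bounds, up to $O_d(K^{-1/(4d+2)})$. The bounds meet, constant included, when $K\to\infty$ and the two visibilities are asymptotically equal. Away from the scale where visibility vanishes, its reciprocal is at most of order $\log^{d-1}(1/\alpha)$. Some designs force this loss even with perfect labels and independent errors.

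## 1 INTRODUCTION

The appeal of open-vocabulary detection is that a user can ask for a category nobody annotated, in words nobody tried. Block calibration (Anonymous, 2027) controls the false fraction of released detections when images and their queries are exchangeable between calibration and use. If calibration reuses one vocabulary, that guarantee concerns this vocabulary. The same paper identifies changed queries as a limitation and reports that missing annotations can destroy recall. These observations lead to a basic question: given the annotations we have, how much can be released for a new query?

The difficulty is that annotations are *crossed*. Errors can follow an image, a category, a prompt template, or a combination of them. Hierarchical conformal methods handle nested units (Lee et al., 2023). For general overlapping examples, fractional matchings give concentration inequalities (Wang et al., 2014), but they can miss most of a design's information about rare errors. With $r$ densely annotated images and $c$ categories annotated across a large pool, the matching number is at most $r+c$. We show that this design supports error levels far below $1/(r+c)$, provided they remain well above $1/(rc)$.

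Our answer uses a game in which one player picks an annotated cell and the other hides part of the design. Its value measures how much of a rare failure the annotations are certain to show. We prove a lower-tail inequality with this value as its leading constant and use it to calibrate release. The hider's optimal strategy then limits every valid rule, including nonlinear and randomized ones. The resulting bounds cover every fixed design and any number of exchangeable factors, for a wholly new test cell and worst-case missing labels.

## 2 PROBLEM SETUP

There are $d\ge1$ factors, such as image, category, and template. A *cell* $e\in\{0,1,2,\dots\}^d$ specifies one level of each. Its data $Z_e$ consist of a finite family of scored candidates and labels marking each as correct or null. The detector and preprocessing are fixed. Family sizes and dependence within a family are unrestricted.

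We assume *separate exchangeability*: permuting the levels of any factor preserves the law of $(Z_e)$. The *design* is a fixed nonempty finite set $G\subset\{1,2,\dots\}^d$. The test cell is $0=(0,\dots,0)$.

Labels are recorded on $G$. A missing object can make a correct candidate appear null. We allow any mechanism that makes such changes, but no null is recorded as correct.

A release rule sees detector outputs on any cells and the recorded labels on $G$. It returns a possibly random subset of the test candidates. Let FDP be the null fraction of this subset, with value zero for an empty release. A rule is *valid* if $\mathbb E[\mathrm{FDP}]\le\alpha$ under every law and missing-label mechanism above. By linearity, validity also controls the mean-family false discovery rate over any fixed set of new cells.

Let $\mathcal P_\beta$ contain the models in which the recorded null fraction of each annotated family has mean at most $\beta$. Thus $\beta$ includes both detector errors and missing labels. Define the *minimax recovery*
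$$
V(G,\alpha,\beta)=\sup_{\text{valid rules}}\ \inf_{P\in\mathcal P_\beta}P(\text{every correct test candidate is released}).
$$

We use the Aldous–Hoover representation (Kallenberg, 2005, Chapter 7). A separately exchangeable array with values in a Borel space has the law of
$$
X_e=F\big((\xi_{e_T})_{T\subseteq[d]}\big),\tag{1}
$$
where $F$ is measurable, $e_T=(e_k)_{k\in T}$, and the $\xi$'s are independent uniforms indexed by partial assignments of levels. The variable $\xi_\varnothing$ is common to all cells.

## 3 METHOD

### 3.1 Visibility and control

For nonempty $T\subseteq[d]$, a *slice* of type $T$ is a set $\{e:e_T=y\}$, which we identify with $y$. Given $t\ge1$, choose real budgets $m_1,\dots,m_d\ge1$ with product $t$, and write $m_T=\prod_{k\in T}m_k$. A *$t$-mask* is a union of at most $m_T$ slices of each type $T$, for some such budgets. With two factors, it hides up to $m_1$ images, $m_2$ categories, and $m_1m_2=t$ further cells.

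For a probability vector $w$ on $G$, define the *visibility*
$$
\gamma_t(w)=\min_{t\text{-masks }\mathcal M}w(G\setminus\mathcal M),\qquad \gamma_t(G)=\max_w\gamma_t(w).
$$
Both quantities are nonincreasing in $t$.

**Example 1 (Dense images and a fixed vocabulary).** *Annotate $r$ images for $p$ categories and $c$ categories on $n$ images, where $n,p\ge rc$. Then*
$$
\tfrac12\big(1-3\sqrt{t/(rc)}\big)\le\gamma_t(G)\le\tfrac12\qquad\text{for }\max(r,c)\le t\le rc.
$$
Either part fits inside a mask, which gives the upper bound. For the lower bound, spread weight $1/2$ uniformly on each part. One of $m_1/r$ and $m_2/c$ is at most $\sqrt{t/(rc)}$. If it is the first, the hidden share of the dense images is at most $m_1/r+m_2/p+t/(rp)\le3\sqrt{t/(rc)}$. The other case is symmetric.

A weighted average over a crossed design need not concentrate. Our main tool shows that it still rarely falls much below the visible share of its mean.

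**Lemma 1 (Lower tail).** *Let $X_e\in[0,1]$ have the form (1). Put $\mu=\mathbb E[X_0\mid\xi_\varnothing]$ and $\bar X=\sum_e w_eX_e$. If $0<\gamma\le\gamma_t(w)$ and $0<\delta<1$, then, with $c_d=2^{-4d-10}$,*
$$
\Pr\big(\bar X\le(1-\delta)\gamma\mu\mid\xi_\varnothing\big)\le2\exp\big(-c_d\delta^4(t\mu)^{1/d}\big).
$$

Appendix A.1 gives the proof. Fix $w,\gamma,t,\delta$ as in the lemma. For a loss $X_e$ with recorded value $\widetilde X_e\ge X_e$, define the calibration reference
$$
\widehat U=\frac{\sum_ew_e\widetilde X_e}{(1-\delta)^2\gamma}+\frac bt,\qquad b=\frac{2\,d!}{\delta\,(c_d\delta^4)^d}.\tag{2}
$$
Empty families have loss zero.

**Proposition 1 (Control on a new cell).** *In the setting of Section 2, each of the following rules is valid.*

*(a) Let $X_e$ be the family's null fraction. Release the whole test family with probability $\min(1,\alpha/\widehat U)$, and otherwise release nothing.*

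*(b) Fix an evidence map $\phi$ from scores to $[0,1]$. Let $X_e$ be total null evidence divided by family size. Apply the e-value Benjamini–Hochberg rule (e-BH) at level $\alpha$ to the test values $\phi/\widehat U$.*

*(c) Fix finitely many policies $\lambda=0,1,\dots$, where policy $0$ releases nothing. Let $X_e(\lambda)$ be the largest FDP among policies up to $\lambda$. Use the largest $\lambda$ with $\widehat U(\lambda)\le\alpha$, or policy $0$ if there is none.*

Rule (b) is the crossed counterpart of block calibration. Rule (c) chooses a score floor from the calibration data. Appendix A.2 proves all three claims.

### 3.2 How much can be released

Let
$$
g(x)=\begin{cases}1-x/4,&0\le x\le2,\\ 1/x,&x\ge2.\end{cases}
$$
When $\gamma=0$, interpret $\beta/(\alpha\gamma)$ as $\infty$, even if $\beta=0$, and set $g(\infty)=0$.

**Theorem 1 (Minimax recovery).** *There is a constant $C_d$ with the following property. In the setting of Section 2, for every design $G$, $\alpha\in(0,1)$, $\beta\in[0,1]$, and $1\le K\le1/\alpha$,*
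$$
g\!\left(\frac{\beta}{\alpha\,\gamma_{K/\alpha}(G)}\right)-\Delta_K\ \le\ V(G,\alpha,\beta)\ \le\ g\!\left(\frac{\beta}{\alpha\,\gamma_{1/(K\alpha)}(G)}\right)+\Delta_K,
$$
*where $\Delta_K=C_dK^{-1/(4d+2)}$. Whenever the lower bound is positive, rule (a) attains it without knowing $\beta$.*

*Proof sketch.* The function $g$ is convex and lies below $\min(1,1/x)$, so Jensen's inequality gives the lower bound. For the upper bound, draw a mask from the hider's optimal strategy and plant exchangeable errors that usually avoid it. The annotations then resemble those of a flawless detector with a few missing labels. Appendix A.3 gives the full argument.

If $K\to\infty$ and both visibilities equal $(1+o(1))\gamma$, then $V=g(\beta/(\alpha\gamma))+o(1)$. A large design whose cells share no levels has visibility near one. Crossing therefore has the same first-order effect as lowering the target from $\alpha$ to $\gamma\alpha$.

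**Corollary 1 (Two insufficient datasets suffice together).** *In Example 1, suppose $\alpha(r+c)\to0$ and $\alpha rc\to\infty$. Then $V=g(2\beta/\alpha)+o(1)$, uniformly in $\beta$. With either part of the design alone, $V\to0$ even at $\beta=0$.*

To see this, let $K\to\infty$ slowly enough that $1/(K\alpha)\ge\max(r,c)$ and $K/\alpha=o(rc)$. Both visibilities tend to $1/2$, while each part alone has visibility zero.

**Computing the weights.** The game has exponentially many masks, but a small change of scale makes it tractable for fixed $d$.

**Proposition 2 (Linear program).** *For each integer $J\ge0$, a linear program of size $O_d((J+1)^{d-1}|G|)$ returns weights $w$ and a number $\gamma^\circ\ge\gamma_{2^J}(G)$ such that*
$$
\gamma_t(w)\ge\big(1-2^{d+1}(t/2^J)^{1/d}\big)\gamma^\circ\qquad\text{for all }t\ge1.
$$

## 4 HOW THE DESIGN CHANGES OBJECT RECOVERY

Let $N(G)$ be the smallest $t$ for which a $t$-mask contains $G$. Visibility is zero from that scale onward. At scales a constant factor smaller, it can be only polylogarithmically small.

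**Theorem 2 (Largest loss of level).** *For every design and $t\ge1$ with $N(G)>2^{d^2(d+1)}t$,*
$$
\gamma_t(G)\ge\frac12\left(1+\frac{d\log t}{\log(N(G)/t)}\right)^{-(d-1)}.
$$

For example, if $N(G)\ge t^{1+a}$ for a fixed $a>0$, the loss is a constant factor. The next result shows that the bound has the right order and that the loss can occur without missing labels.

Take integers $d,H\ge2$ and $L\ge1$. For each nonnegative integer vector $\ell$ with $\sum_k\ell_k=L$, form a group of $H^{d-1}$ fully annotated product sets with side lengths $H^{\ell_1},\dots,H^{\ell_d}$. No two product sets share a level. Their union $G_{H,L}$ has $B=\binom{L+d-1}{d-1}$ groups of $n=H^{L+d-1}$ cells.

**Theorem 3 (Sharpness with perfect labels).** *Fix $d\ge2$ and $z\ge2$. Set*
$$
\alpha=H^{1/(8d)}/n,\qquad t=H^{1/(16d)}/\alpha,\qquad \beta=1-\exp(-z\alpha/B).
$$
*The following hold as $H\to\infty$, uniformly in $L$.*

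*(i) $\gamma_t(G_{H,L})=(1+o(1))/B$. This is within a factor depending only on $d$ of the bound in Theorem 2.*

*(ii) $V(G_{H,L},\alpha,\beta)=1/z+o(1)$. No valid rule exceeds $1/z+o(1)$ even when labels are perfect and each cell has one candidate, with fixed score, that is null independently with probability $\beta$.*

For fixed large $H$ and growing $L$, $B$ has order $\log^{d-1}(1/\alpha)$. A detector can thus have error far below $\alpha$ while every valid rule withholds most of its output. Appendix B proves Proposition 2 and Theorems 2–3.

## 5 DISCUSSION AND CONCLUSION

Visibility connects an annotation design to the output it can certify. It supplies calibration weights, a valid reference for a new query, and an upper bound on the recovery of every competing rule.

The optimality statement has specific limits. It concerns a fixed candidate generator, and we do not claim that rules (b) and (c) are optimal. The bounds can differ where visibility changes rapidly near $1/\alpha$. For general designs, the upper bound uses dependent missing labels, and we do not determine the perfect-label optimum for every design. The constants in (2) are explicit but far too large for benchmark sample sizes.

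The sampling assumptions also matter. Annotated categories and templates must be exchangeable with future ones, which a curated vocabulary need not satisfy. The design must be chosen independently of the data. Label-dependent designs and test cells that share levels with the design remain outside these results.

## SUPPLEMENTARY MATERIAL

Appendix A proves control and the minimax bounds. Appendix B treats the geometry of designs, and Appendix C discusses earlier work. Throughout, $C$ denotes a constant that depends only on $d$ and may change between occurrences.

## A PROOFS OF MAIN RESULTS

### A.1 The lower-tail inequality

We use Finner's inequality (Finner, 1992). Let nonnegative functions $f_j$ depend on subsets of a collection of independent variables, and let $\lambda_j\ge0$. Suppose that, for each variable, the exponents of the functions depending on it sum to at most one. Then $\mathbb E\prod_jf_j^{\lambda_j}\le\prod_j(\mathbb Ef_j)^{\lambda_j}$.

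Condition on $\xi_\varnothing$ throughout. The array remains separately exchangeable, and we may assume $\mu>0$. Put $D=2^d$, $h=\delta/4$, and $\eta=h/D$. For $\theta>0$, define
$$
\psi(\theta)=-\log\mathbb E\exp(-\theta\bar X).
$$
Let $\mathbb E_\theta$ denote expectation under the tilted law with density $\exp(\psi(\theta)-\theta\bar X)$. We will bound $\psi'(\theta)=\mathbb E_\theta\bar X$ from below.

**Swaps.** Write $e^T$ for $e$ with its coordinates in $T$ replaced by zero. For a slice $y$ of type $T$ with positive levels, set
$$
r_y=\sum_{e\in G:\,e_T=y}w_eX_{e^T}.
$$
Let $\sigma_y$ act on the array by exchanging levels $0$ and $y_k$ in each factor $k\in T$. Grouping cells by the coordinates on which they agree with $y$ gives
$$
\bar X\circ\sigma_y\le\bar X+\sum_{\varnothing\ne S\subseteq T}r_{y_S}.\tag{3}
$$

Call $y$ *heavy* if $\theta r_y>\eta$. Let $\mathcal A_T$ contain the heavy slices of type $T$ for which no $y_S$ with $\varnothing\ne S\subsetneq T$ is heavy. Put $a_T=|\mathcal A_T|$, and let $\mathcal A$ be the union of these slices over all types.

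If $e\in G\setminus\mathcal A$, no slice containing $e$ is heavy. Then (3) gives $\theta\bar X\circ\sigma_e\le\theta\bar X+h$. Exchangeability gives
$$
\mathbb E[X_e\exp(-\theta\bar X)]=\mathbb E[X_0\exp(-\theta\bar X\circ\sigma_e)].
$$
Summing with weights $w_e$ yields
$$
\psi'(\theta)\ge(1-h)\,\mathbb E_\theta[X_0\,w(G\setminus\mathcal A)]
\ge(1-h)\gamma\,\mathbb E_\theta[X_0\mathbf 1\{\mathcal A\text{ is a }t\text{-mask}\}].\tag{4}
$$

**Slices fixing one factor.** Fix $k$, and let $\mathcal F$ be generated by the $\xi$'s whose type omits $k$. Given $\mathcal F$, the subarrays $(X_e)_{e_k=i}$, $i\ge0$, are independent and identically distributed.

Write $r_i$ for $r_y$ when $y$ is the slice $e_k=i$, and put $Y_i=\sum_{e:\,e_k=i}w_eX_e$. Given $\mathcal F$, each $r_i$ has the law of $Y_i$, and the collection $(r_i)$ is independent of $\bar X=\sum_{i\ge1}Y_i$. Therefore
$$
W:=\mathbb E[\exp(-\theta\bar X)\mid\mathcal F]
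=\prod_{i\ge1}\mathbb E[\exp(-\theta Y_i)\mid\mathcal F]
\le\exp\big(-(1-e^{-\eta})\,\mathbb E[a_{\{k\}}\mid\mathcal F]\big).
$$
Conditional independence and concavity of $-u\log u$ now give
$$
(1-e^{-\eta})\,\mathbb E_\theta a_{\{k\}}\le\frac{\mathbb E[-W\log W]}{\mathbb EW}\le\psi(\theta).\tag{5}
$$

**Slices fixing several factors.** Let $|T|\ge2$ and fix $k\in T$. Write $y=(y',i)$, where $y'$ has type $T\setminus\{k\}$. Set
$$
s_y=\sum_{e\in G:\,e_T=y}w_eX_{e^{\{k\}}},
$$
so that $\sum_{y'}s_{(y',i)}=r_i$. Consider the event
$$
\mathcal E_y=\{\theta s_y>\eta,\ \ \theta(r_i-s_y)\le(D-1)\eta\}.
$$
For each $i$, at most $D$ of these events hold at once, and each implies $\theta r_i>\eta$. Hence $\sum_y\mathbf 1_{\mathcal E_y}\le Da_{\{k\}}$.

The grouping used in (3) also gives
$$
s_y\circ\sigma_{y'}=r_y,\qquad (r_i-s_y)\circ\sigma_{y'}\le\sum_{S:\,k\in S\subsetneq T}r_{y_S}.
$$
If $y\in\mathcal A_T$, the swapped array therefore satisfies $\mathcal E_y$. By (3), it also satisfies $\theta\bar X\circ\sigma_{y'}\le\theta\bar X+h$. Thus
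$$
\exp(-\theta\bar X)\mathbf 1\{y\in\mathcal A_T\}\le e^h\big(\exp(-\theta\bar X)\mathbf 1_{\mathcal E_y}\big)\circ\sigma_{y'}.
$$
Taking expectations and summing over $y$ gives $\mathbb E_\theta a_T\le e^hD\,\mathbb E_\theta a_{\{k\}}$. Combine this with (5), using $1-e^{-\eta}\ge\eta e^{-\eta}$ and $e^{h+\eta}<2$:
$$
\mathbb E_\theta\sum_Ta_T\le2D^3\psi(\theta)/h.\tag{6}
$$

**The heavy slices usually form a mask.** Let $\zeta_S$ collect the $\xi$'s whose set of zero coordinates is exactly $S$. These collections are independent. The average $\bar X$ depends only on $\zeta_\varnothing$, while $X_0$ is independent of $\zeta_\varnothing$. The count $a_T$ depends only on $(\zeta_S)_{S\subseteq T}$. Put $\bar a=\mathbb E[\sum_Ta_T\mid\zeta_\varnothing]$ and $b_T=\max(a_T,1)$.

Take logarithms and apply linear programming duality. The least product of budgets satisfying $m_k\ge1$ and $m_T\ge b_T$ is
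$$
\max\Big\{\prod_Tb_T^{\lambda_T}:\ \lambda\ge0,\ \sum_{T\ni k}\lambda_T\le1\text{ for all }k\Big\}.
$$
The maximum occurs at one of at most $\binom{D-1+d}{d}\le D^d$ vertices, each with $\sum_T\lambda_T\le d$. For nonempty $S$, we have $\sum_{T\supseteq S}\lambda_T\le1$. Finner's inequality thus applies at each vertex, conditionally on $\zeta_\varnothing$. Markov's inequality and a union bound give
$$
\Pr(\mathcal A\text{ is not a }t\text{-mask}\mid\zeta_\varnothing)\le D^d(1+\bar a)^d/t.\tag{7}
$$
Tilting does not change conditional laws given $\zeta_\varnothing$.

**Integration.** Set $M=(ht\mu)^{1/d}/(2D)$ and $\psi_0=h^2M/(2D^3)$. Then $h\psi_0\ge c_d\delta^4(t\mu)^{1/d}$. If $M<1$, we have $h\psi_0<\log2$ and the lemma is trivial.

Suppose $M\ge1$. On $\{\bar a\le M\}$, the right side of (7) is at most $h\mu$. Since $X_0\le1$, on this event
$$
\mathbb E[X_0\mathbf 1\{\mathcal A\text{ is a }t\text{-mask}\}\mid\zeta_\varnothing]\ge(1-h)\mu.
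$$
While $\psi(\theta)\le\psi_0$, (6) shows that $\{\bar a>M\}$ has tilted probability at most $h$. Equation (4) then gives $\psi'(\theta)\ge(1-3h)\gamma\mu$.

The function $\psi$ is nondecreasing and $\psi(0)=0$. Hence $\psi(\theta_0)\ge\psi_0$ at $\theta_0=\psi_0/((1-3h)\gamma\mu)$. Finally,
$$
\Pr\big(\bar X\le(1-4h)\gamma\mu\big)\le\exp\big(\theta_0(1-4h)\gamma\mu-\psi_0\big)\le\exp(-h\psi_0).
$$
This proves Lemma 1. □

### A.2 Validity of the release rules

Let $U\le\widehat U$ be (2) computed with true labels. Condition on $\xi_\varnothing$, so that $X_0$ is independent of $U$. Put $q(u)=2\exp(-c_d\delta^4u^{1/d})$. The inequality $e^v\ge v^d/d!$ and a change of variables give
$$
\sup_{u\ge0}uq(u)\le\delta b,\qquad \int_0^\infty q(u)\,du=\delta b.
$$

When $\bar X>(1-\delta)\gamma\mu$, we have $\mu/U\le1-\delta$. In every case, $\mu/U\le t\mu/b$. Lemma 1 gives
$$
\mathbb E[X_0/U]=\mathbb E[\mu/U]\le1-\delta+t\mu\,q(t\mu)/b\le1.
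$$

Rule (a) has expected FDP at most $\alpha\mathbb E[X_0/\widehat U]\le\alpha$.

For rule (b), suppose e-BH releases $R\ge1$ of $m$ candidates. Each released value $\phi/\widehat U$ is at least $m/(\alpha R)$ (Wang & Ramdas, 2022). Summing over released nulls gives $\mathrm{FDP}\le\alpha X_0/\widehat U$, and validity follows.

For rule (c), let $\lambda^\circ$ be the policy selected using true labels. The actual policy is no larger, so its expected FDP is at most $\mathbb E\mu(\lambda^\circ)$. Put $a=\alpha-b/t$. If $a<0$, nothing is released.

Otherwise take $u\ge a$, and let $\lambda_u$ be the first policy with $\mu(\lambda_u)>u$, if one exists. The event $\mu(\lambda^\circ)>u$ implies
$$
\bar X(\lambda_u)\le\bar X(\lambda^\circ)\le(1-\delta)^2\gamma a\le(1-\delta)\gamma\mu(\lambda_u).
$$
Its probability is at most $q(tu)$ by Lemma 1. Integrating gives $\mathbb E\mu(\lambda^\circ)\le a+\delta b/t\le\alpha$. This proves Proposition 1. □

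### A.3 The minimax bounds

**Lower bound.** Take $t=K/\alpha$ and $\gamma=\gamma_t(G)$. There is nothing to prove if $\gamma=0$. Otherwise use rule (a) with optimal weights and $\delta=\tfrac12K^{-1/(4d+2)}$. Then $b/K\le C\delta$. Writing $x=\beta/(\alpha\gamma)$, every model in $\mathcal P_\beta$ satisfies
$$
\mathbb E[\widehat U/\alpha]\le x/(1-\delta)^2+C\delta.
$$

The function $g$ is convex, decreasing, $1/4$-Lipschitz, and bounded above by $\min(1,1/u)$. Also, $ug(u)$ is nondecreasing. By Jensen's inequality, the release probability is at least
$$
g\big(x/(1-\delta)^2+C\delta\big)\ge(1-\delta)^2g(x)-C\delta\ge g(x)-\Delta_K.
$$

**Upper bound.** By enlarging $C_d$, we may assume $K\ge4$. Now set $t=1/(K\alpha)$, $\gamma=\gamma_t(G)$, and $x=\beta/(\alpha\gamma)$. Put
$$
z=\min\{\max(x,2),2\sqrt K\},\qquad \varepsilon=z\alpha,
$$
so that $\varepsilon t\le2/\sqrt K\le1$.

Masks have only finitely many intersections with $G$. The finite minimax theorem supplies a random $t$-mask $\mathcal M$, with budgets $m$, such that
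$$
\Pr(e\notin\mathcal M)\le\gamma\qquad\text{for every }e\in G.
$$

Give every cell one candidate with the same detector output. A valid rule is then described by its release probability $\varphi(\mathcal D)$ when $\mathcal D\subseteq G$ is recorded as null.

In the first model, labels are perfect. Draw $\mathcal M$, and independently mark each level of factor $k$ with probability $(\varepsilon t)^{1/d}/m_k$. A candidate is null exactly when all its levels are marked. This array is separately exchangeable. The test candidate is null with probability $\varepsilon$, independently of the mask and the calibration null set $\mathcal D$. Validity forces $\mathbb E\varphi(\mathcal D)\le\alpha/\varepsilon=1/z$.

Let $\mathcal D'=\mathcal D\setminus\mathcal M$. Each cell belongs to $\mathcal D'$ with probability at most $\gamma\varepsilon$. If $\mathcal D'\ne\mathcal D$, some slice of the mask has all its specified levels marked. Hence
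$$
\Pr(\mathcal D'\ne\mathcal D)\le\sum_{T\ne\varnothing}(\varepsilon t)^{|T|/d}\le2^d(2/\sqrt K)^{1/d}=:\rho.
$$

In the second model, every candidate is correct. With probability $\pi=\min(1,x/z)$, labels are missing on a set distributed as $\mathcal D'$. Otherwise none is missing. This model lies in $\mathcal P_\beta$, because $\pi\gamma\varepsilon\le\beta$. The rule's recovery is at most
$$
1-\pi+\pi/z+\rho.
$$
For $x\le2\sqrt K$, this equals $g(x)+\rho$. For larger $x$, it equals $1/(2\sqrt K)+\rho$. Both are at most $g(x)+\Delta_K$, which proves Theorem 1. □

## B VISIBILITY OF ANNOTATION DESIGNS

### B.1 Spread weights and the linear program

**Lemma 2 (Spread weights).** *Suppose $v\ge0$ on $G$ has mass at least $\gamma>0$ outside every $t$-mask. For any budgets $m$ with product $t$, there is a vector $f$ with*
$$
0\le f\le v,\qquad f(G)=\gamma,\qquad f(y)\le\gamma/m_T\ \text{ for every slice }y\text{ of type }T.\tag{8}
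$$

*Proof.* Maximize $f(G)$ subject to the inequalities in (8) and $f(G)\le\gamma$. Suppose the maximum is below $\gamma$. Slices of one type are disjoint, so fewer than $m_T$ slices of type $T$ attain their caps. The saturated slices therefore form a $t$-mask. Maximality forces $f=v$ outside it, giving $f(G)\ge\gamma$, a contradiction. □

*Proof of Proposition 2.* Consider all budgets $m'$ consisting of powers of two with product $2^J$. There are at most $(J+1)^{d-1}$. Maximize $\gamma$ over probability vectors $w$ and vectors $f^{m'}$ satisfying (8) with $v=w$ and budgets $m'$. This is a linear program. By Lemma 2, its value $\gamma^\circ$ is at least $\gamma_{2^J}(G)$.

Take a $t$-mask with budgets $m$, and put $\rho=(2^J/t)^{1/d}$. The claim is trivial for $\rho<2$. Otherwise round each $\rho m_k$ down to a power of two, and increase one coordinate until the product is $2^J$. The resulting budgets satisfy $m'_k\ge\rho m_k/2$. The mask has $f^{m'}$-mass at most
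$$
\gamma^\circ\sum_{T\ne\varnothing}(2/\rho)^{|T|}\le2^{d+1}\gamma^\circ/\rho.
$$
Since $w\ge f^{m'}$, the result follows. □

### B.2 The universal bound

Put $H=(N(G)/t)^{1/d}>2^{d(d+1)}$. For nonnegative integers $j_1,\dots,j_{d-1}$ with sum at most $\log_Ht$, define
$$
m'_k=2^{d+1}H^{j_k+1}\quad(k<d),\qquad m'_d=2^{d+1}t\,H^{-\sum_kj_k}.
$$
These budgets have product $2^{d(d+1)}H^{d-1}t<N(G)$. Lemma 2 with $v\equiv1$ and $\gamma=1$ gives a probability vector $f^j$ satisfying $f^j(y)\le1/m'_T$. Let $w$ be the average of these vectors, of which there are at most $(1+\log_Ht)^{d-1}$.

For a $t$-mask with budgets $m$, choose $j_k=\lfloor\log_Hm_k\rfloor$ for $k<d$. Then $m'_k\ge2^{d+1}m_k$ for all $k\le d$, so the mask has $f^j$-mass at most $1/2$. Thus $\gamma_t(w)\ge\tfrac12(1+\log_Ht)^{-(d-1)}$, which proves Theorem 2. □

### B.3 Sharpness under independent errors

**Visibility from below.** Consider a $u$-mask with $u\le n$ and budgets $m$. Put $m'_k=m_k(n/u)^{1/d}$. The numbers $\log_Hm'_k$ are nonnegative and sum to $L+d-1$, so their integer parts sum to at least $L$. Some group $\ell$ therefore has $H^{\ell_k}\le m'_k$ for all $k$.

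A slice of type $T$ contains at most $\prod_{k\notin T}H^{\ell_k}\le n/m'_T$ cells of that group. Uniform weights give
$$
\gamma_u(G_{H,L})\ge\big(1-2^d(u/n)^{1/d}\big)/B.\tag{9}
$$
In particular, $\gamma_t\ge(1-o(1))/B$. Theorem 1 with $K=H^{1/(16d)}$ gives $V\ge1/z-o(1)$.

**An exchangeable model with larger error.** Set
$$
\Lambda=z\alpha n=zH^{1/(8d)},\qquad M=\lceil\Lambda\sqrt H\rceil,\qquad x=\Lambda/M,\qquad s=(x/H^{d-1})^{1/d}.
$$
Then $\tfrac12H^{-1/2}\le x\le H^{-1/2}$ and $s\le H^{-1/2}$.

Perform $M$ independent rounds. In each, choose $\ell$ uniformly and independently mark every level of factor $k$ with probability $sH^{-\ell_k}$. A cell is *hit* if all its levels are marked, which has probability $x/n$. Its single candidate is null if the cell is hit in some round.

This array is separately exchangeable. The test candidate is null with probability at least $1-e^{-z\alpha}$, independently of the calibration null set $\mathcal D$. With $\varphi$ as in Appendix A.3, validity gives
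$$
\mathbb E\varphi(\mathcal D)\le\alpha/(1-e^{-z\alpha})=1/z+o(1).\tag{10}
$$

**One round.** Condition on $\ell$. Given that a cell of group $\ell$ is hit, the expected number of other hits in that group is at most $2^ds+x$. The first term counts its own product set, and the second counts the remaining ones.

For another group $\ell'$, let $j=\max_k(\ell'_k-\ell_k)\ge1$, attained at $k$. A hit there requires a fully marked slice of type $[d]\setminus\{k\}$ meeting that group. The expected number of such slices is $x/(sH^j)$. At most $(dj+1)^d$ groups have a given $j$. The probability of any hit in $G_{H,L}$ outside group $\ell$ is therefore at most
$$
Cx/(sH)=Cx(xH)^{-1/d}\le CxH^{-1/(2d)}.
$$

Different groups use different levels, so their hits are independent given $\ell$. With $\tau=CH^{-1/(2d)}$, each cell of group $\ell$ is consequently the only calibration hit with probability at least $(1-\tau)x/n$. There is no calibration hit with probability at least $1-x-\tau x$.

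Now average over $\ell$. One round is within total variation distance $2\tau x$ of the experiment that selects one uniform cell of $G_{H,L}$ with probability $x$, and otherwise selects none.

**All rounds.** The total variation distance between $\mathrm{Binomial}(M,x)$ and $\mathrm{Poisson}(\Lambda)$ is at most $Mx^2$. Selecting a $\mathrm{Poisson}(\Lambda)$ number of uniform cells includes each cell independently with probability $1-e^{-\Lambda/(Bn)}=\beta$. Thus the law of $\mathcal D$ is within distance $\Lambda(2\tau+x)=o(1)$ of independent errors at rate $\beta$.

By (10), every valid rule releases with probability at most $1/z+o(1)$ in the independent model. Its recovery exceeds this by at most $\beta=o(1)$, the probability that there is no correct test candidate. This proves (ii).

For (i), apply (ii) with $z=2$. The lower bound of Theorem 1 gives $g(2/(B\gamma_t))\le1/2+o(1)$, and hence $B\gamma_t\le1+o(1)$.

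Finally, (9) implies $N(G_{H,L})\ge2^{-d^2}n$. For large $H$, Theorem 2 therefore applies and $\log t/\log(N/t)\le CL$. Since $B\ge L^{d-1}/(d-1)!$, its bound is at least $1/(CB)$. This completes the proof of Theorem 3. □

## C ADDITIONAL RELATED WORK

**Calibration with structured data.** The loss in Proposition 1(b) and the one-sided model of missing labels come from block calibration (Anonymous, 2027). Munim et al. (2026) bound miss rates for unannotated classes when the annotated classes are a random sample of a catalogue. Shao & Zhang (2023) study exchangeable matrices whose missingness may depend on their entries, and Lunde et al. (2026) construct prediction sets for dyadic data under complex missingness. Our design is fixed, and our question is the minimax recovery it permits.

**Networked samples.** The closest concentration results are those of Wang et al. (2014), whose sample size is the fractional matching number $\nu$. A normalized maximum fractional matching gives each slice weight at most $1/\nu$, so $\gamma_t(G)\ge1-2^dt/\nu$. Visibility is therefore near one when $t\ll\nu$. Lemma 1 uses exchangeability to obtain information at scales $t\gg\nu$ as well, as in Example 1.

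**Proof ideas.** Differentiating a Laplace transform to bound a lower tail follows Janson (1990). Kozma & Samotij (2023) use related entropy arguments. Combining a Hölder-type inequality with linear programming duality parallels Friedgut & Kahn (1998), and Lemma 2 is in the spirit of the duality between covers and spread measures (Talagrand, 2010). The design $G_{H,L}$ is modeled on the hyperbolic crosses of approximation theory. Rule (a) uses stochastic rounding of an e-value (Xu & Ramdas, 2023), and the first-crossing argument for rule (c) follows Bates et al. (2021).
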